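# One Missing Dimension Can Hide a Natural Task from a Softmax Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Saunshi, Malladi and Arora showed that a near-optimal softmax language model solves every *natural* classification task whose classifier lies in the row span of the word embeddings. Can this span condition be dropped when the embeddings are trained and the width $d$ is large? We show that it cannot, even when $d$ is at least a fixed small power of the vocabulary size $V$.

For infinitely many $d$ we construct a language with $V=\mathrm{poly}(d)$ and a natural task with zero hinge loss, a classifier of constant norm and no distribution shift. A width-$d$ model within $1/\mathrm{poly}(d)$ of the optimal cross-entropy has features independent of the label. Moreover, every linear classifier on the context embeddings of any $o(1)$-optimal model has hinge loss at least $1-o(1)$. The cause is an exact threshold in the softmax bottleneck. In a companion example with $d\to\infty$ and $d=V^{o(1)}$, the optimal perplexity is $V^{o(1)}$ at width $d$ and $V^{1-o(1)}$ at width $d-1$.

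The examples are synthetic and use large logits. Large logits are necessary: if a near-optimal model has logits $o(\sqrt d)$, its predicted probabilities solve natural tasks with no span condition.

## 1 Introduction

Models trained only to predict the next word produce features that are useful for classification. Saunshi, Malladi and Arora (2021) explain this through *natural tasks*, which are tasks solved by a bounded linear function of the true next-word distribution. They prove two guarantees. The first requires cross-entropy close to the entropy of the language, which a narrow softmax model may be unable to reach. The second requires only near-optimality for the given word embeddings $\Phi$, but it covers only classifiers in the row span of $\Phi$. They argue informally that good embeddings make this restriction mild, and they leave the study of the optimal $\Phi$ open.

There is a reason to hope that training $\Phi$ removes the restriction. If a model neglects a natural task, then spending one dimension on that task lowers the cross-entropy by a constant. All $d$ dimensions together gain at most $\log V$ over uniform guessing. So when $d\gg\log V$, some dimension ought to be nearly idle, and an optimal model ought to reassign it. This suggests a question: *does every sufficiently wide optimal softmax model solve every natural task?*

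The answer is no, even at widths polynomial in $V$. A model need not have an idle dimension, and removing a single dimension can cost almost the entire $\log V$.

Section 2 fixes notation. Section 3 builds a language whose contexts are points and whose words are nearby hyperplanes, and states our main tool, an exact lower bound on dimension that tolerates constant average error (Theorem 3.1). Section 4 derives a drop of almost $\log V$ in cross-entropy between two consecutive widths (Theorem 4.1) and a natural task that near-optimal models ignore (Theorem 4.2). These results hold for an explicit infinite sequence of widths and concern the population loss. Section 5 shows that the span condition can be dropped for the predicted probabilities when the logits are $o(\sqrt d)$.

### 1.1 Related work

**Pretraining and downstream tasks:** Wei et al. (2021) prove transfer guarantees under latent variable models. Liu et al. (2023) show that models with equal pretraining loss can differ downstream. Wu et al. (2023) give log-linear examples where small loss does not ensure transfer to tasks defined through the hidden representation. Our task is natural with constant parameters, so it is clearly visible in the next-word probabilities, and the objective gives it up all the same.

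**The softmax bottleneck:** Yang et al. (2018) identify the rank obstruction to exact representation, and Ganea et al. (2019) study the resulting approximation error. Zucchet et al. (2026) show that width $2m$ is the threshold for representing all uniform distributions on $m$ words. Thresholds for exact representation do not say how much loss one missing dimension causes. For embeddings learned from distance comparisons, Arvanitakis et al. (2026) prove a collapse in accuracy by VC-dimension arguments, which locate the dimension up to constant factors. We know of no earlier example in which one dimension is worth a constant number of nats at a width polynomial in $V$.

**Relevant theory:** Błasiok et al. (2024) show that loss minimization gives multicalibration at all but a bounded number of model sizes, and that their count is tight for juntas. The heuristic above is in the spirit of their argument. Our results show how late an exceptional size can occur for a softmax layer. The proof borrows three ideas: normalizing vectors before bounding a rank (Forster, 2002), here in the form given by Cohen et al. (2015); the spectral decay of averages over hyperplanes (Klartag and Regev, 2011); and the fact that a polynomial is rarely much smaller than its derivative (Kane, 2012).

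## 2 Softmax language models and natural tasks

### 2.1 Optimal models of a given width

A *language* consists of a distribution $p_L$ on finitely many contexts $s$, and a distribution $p^*_{\cdot|s}$ on $V$ words for each context. A *width-$d$ model* is a map $f$ from contexts to $\mathbb R^d$ together with a matrix $\Phi\in\mathbb R^{d\times V}$ with columns $\phi_w$. It predicts $p_{f(s)}=\mathrm{softmax}(\Phi^\top f(s))$. Define
$$\ell_{\rm xent}(f,\Phi)=\mathbb E_{s\sim p_L}\mathbb E_{w\sim p^*_{\cdot|s}}[-\log p_{f(s)}(w)],\qquad L_d=\inf_{f,\Phi}\ell_{\rm xent}(f,\Phi).$$
A model is *$\epsilon$-optimal at width $d$* if its loss is at most $L_d+\epsilon$. Both $f$ and $\Phi$ are optimized. Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.2 Natural tasks and the span condition

A task $\mathcal T$ is a distribution $p_{\mathcal T}$ on contexts with labels $y\in\{\pm1\}$. For features $g$, let
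$$\ell_{\mathcal T}(g,v)=\mathbb E\,(1-y\,v^\top g(s))_+,\qquad \ell_{\mathcal T}(g)=\inf_v\ell_{\mathcal T}(g,v).$$
The zero classifier has loss $1$. The task is *$(\tau,B)$-natural* if $\ell_{\mathcal T}(p^*,v)\le\tau$ for some $v$ with $\|v\|_\infty\le B$. Let $\gamma$ be the largest number such that $p_L(s)\ge\gamma\, p_{\mathcal T}(s)$ for all $s$.

Theorem 4.2 of Saunshi et al. implies that, *if $v$ lies in the row span of $\Phi$*, an $\epsilon$-optimal model satisfies
$$\ell_{\mathcal T}(p_f)\le\ell_{\mathcal T}(\Phi p_f)\le\tau+\sqrt{2B^2\epsilon/\gamma}.\tag{1}$$

## 3 A language of points and hyperplanes

### 3.1 The construction

Let $k$ be large and let $M\ge1$ be an integer with $M\log k\le k^{1/4}$. Put
$$D=\binom{k+2}{2},\qquad \delta=k^{-M},\qquad n=\delta^{-4}.$$
Fix a set $\mathcal A$ of $n$ well-spread unit vectors in $\mathbb R^k$, supplied by Lemma B.1. Choose $0<\sigma\le\delta/2$. Let $\mathcal W$ be any finite subset of $\mathcal A\times\sigma\mathbb Z$ that contains every $(a,z)$ with $|z|\le2k$.

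A context is a point $x\in\mathbb R^k$, and the word $(a,z)$ stands for the hyperplane $\langle a,\cdot\rangle=z$. With $G$ the standard normal density and $t\in\{\sigma,\delta\}$, define
$$\nu_x^t(a,z)=\frac{\sigma}{nt}\,G\!\left(\frac{z-\langle a,x\rangle}{t}\right),\qquad T_tu(x)=\sum_{w\in\mathcal W}\nu_x^t(w)\,u(w).$$
Thus $T_t$ averages over hyperplanes passing within distance about $t$ of $x$. We write $\xi=(z-\langle a,x\rangle)/\delta$.

The sums over $z$ are Gaussian Riemann sums of mesh at most $1$. Hence each direction $a$ has total weight at most $2/n$, and $T_\delta\xi^4=O(1)$. For $|x|\le k$, Poisson summation gives
$$T_t1=1\pm10^{-5},\qquad T_t\xi^2=(1\pm10^{-5})\,t^2/\delta^2.\tag{2}$$

### 3.2 Fewer than $D$ dimensions cannot separate the two scales

As a function of the word, $(z-\langle a,x\rangle)^2$ lies in the span of the $D$ functions $z^2$, $za_i$ and $a_ia_j$ with $i\le j$. Its averages under $T_\sigma$ and $T_\delta$ are very different. No smaller space of functions can imitate this.

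**Theorem 3.1.** *For every $c>0$ there is an $M$ such that the following holds for all large $k$ and all $\sigma,\mathcal W$ as above. There is a finitely supported distribution $\pi$ on $\{|x|\le k\}$ such that every subspace $\mathcal U\subseteq\mathbb R^{\mathcal W}$ of dimension less than $D$ has weights $\omega:\mathcal W\to[0,1]$ for which, with probability at least $1-k^{-c}$ over $x\sim\pi$,*
$$(T_\sigma+T_\delta)(1-\omega)\le k^{-c}\quad\text{and}\quad |(T_\delta-T_\sigma)(\omega g)|\le k^{-c}\,T_\delta(\omega|g|)\ \text{ for all }g\in\mathcal U.\tag{3}$$

The weights discard a small fraction of outlying words. No bound on the size of $g$ is assumed.

To see where $D$ comes from, suppose that $f$ were smooth and that each function $x\mapsto\langle f(x),\phi_w\rangle$ vanished to exactly second order on the hyperplane $w$. Its Hessian there would be a multiple of $aa^\top$. Any inverse-polynomial fraction of these matrices spans all symmetric matrices. This forces the $D$ derivatives of $f$ of order at most two to be linearly independent. An arbitrary $f$ has no derivatives, so the proof first replaces it by a polynomial map.

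## 4 Lower bounds for softmax language models

### 4.1 Cross-entropy at two consecutive widths

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $k$ be large, let $d=\binom{k+2}2-1$, and let $V\ge d^C$. Some language on $V$ words is exactly a width-$d$ model and satisfies*
$$L_d\le C\log d,\qquad L_{d-1}\ge(1-1/d)\log V-C\log d.$$

Every language has $L_{d-1}-L_d\le\log V$. The theorem shows that this trivial bound is asymptotically attained when $d\to\infty$ along the sequence and $d=V^{o(1)}$. At $V=\lceil d^{5C}\rceil$, one dimension is still worth more than $\frac12\log V$.

### 4.2 A natural task that near-optimal models ignore

**Theorem 4.2.** *For every $c\ge1$ there is a $C$ with the following property. Let $k$ be large and $d=\binom{k+2}2$. There are a language with $V\le d^C$ and a $(0,300)$-natural task $\mathcal T$ with balanced labels and $\gamma=1$ such that:*

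1. *The language is exactly a width-$(d+1)$ model.*
2. *Some model that is $d^{-c}$-optimal at width $d$ has $f(s)$ independent of the label. For this model, $\ell_{\mathcal T}(f)=\ell_{\mathcal T}(\Phi p_f)=\ell_{\mathcal T}(p_f)=1$.*
3. *Every model that is $\epsilon$-optimal at width $d$ satisfies, with $\epsilon'=\epsilon+d^{-c}$,*
$$\ell_{\mathcal T}(f)\ge1-145\sqrt{\epsilon'},\qquad \ell_{\mathcal T}(p_f,v)\ge1-2\|v\|_\infty\sqrt{\epsilon'}\quad\text{for all }v\in\mathbb R^V.$$

Every quantity on the right of (1) is favorable here: $\tau=0$, $B$ is constant, $\gamma=1$ and $\epsilon\to0$. We note three consequences.

- The span condition cannot be traded for an error term such as $\mathrm{polylog}(V)/d^{\alpha}$, for any $\alpha>0$.
- The model in part 2 defeats nonlinear classifiers as well.
- Part 3 covers exact minimizers whenever they exist.

The proof adds positive and negative label words to the vocabulary and tilts their probabilities by a bit $y$ in the context. Suppose a linear functional separates $f(x,+1)$ from $f(x,-1)$. Interpolating between these two vectors gives a point in the kernel of the functional, which has dimension $D-1$. By Theorem 3.1 that point fits the hyperplane words badly, so one of the two vectors does too. The cost exceeds what the label words can repay.

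## 5 Extension to models with bounded logits

The model in part 2 of Theorem 4.2 has logits of size polynomial in $d$. The next result shows that any such example needs logits of size $\Omega(\sqrt d)$.

**Theorem 5.1.** *In any language, let $(f,\Phi)$ be $\epsilon$-optimal at width $d$, and suppose $|\langle f(s),\phi_w\rangle|\le R$ for all $s,w$. Every $(\tau,B)$-natural task with $\gamma>0$ satisfies*
$$\ell_{\mathcal T}(p_f)\le\tau+B\sqrt{(8\epsilon+6R^2/d)/\gamma}.$$

Optimality here is still measured against all width-$d$ models. Under the logit bound, the idle dimension imagined in the introduction does exist.

## 6 Conclusions and future work

Training the word embeddings does not remove the span condition of Saunshi et al., even at widths polynomial in the vocabulary size. For the predicted probabilities it does remove the condition when the logits are $o(\sqrt d)$.

We have not computed the exponent $C$, and we do not know whether failure can occur with $V$ nearly linear in $d$. For exact minimizers, Theorem 4.2 leaves open classifiers on $p_f$ of very large norm. We make no claim that natural text exhibits such thresholds.

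## A Overview

Section B.1 deduces Theorems 4.1 and 4.2 from Theorem 3.1. Section B.2 proves Theorem 3.1 using three supporting lemmas. Section B.3 proves Theorem 5.1, and Section B.4 proves the supporting lemmas.

## B Proofs

### B.1 Proofs for Section 4

**Proof of Theorem 4.1.** Apply Theorem 3.1 with $c=3$ and $\sigma=5kn/V$. If $C$ is large, then $\sigma\le\delta/2$. At most $0.8V+n\le V$ pairs $(a,z)$ have $|z|\le2k$, so we may take $|\mathcal W|=V$. Draw the context from $\pi$ and set $p^*_{\cdot|x}=\nu_x^\sigma/T_\sigma1(x)$.

The logits $-(z-\langle a,x\rangle)^2/(2\sigma^2)$ lie in the span of the $D$ functions from Section 3.2. This span contains the constant $\sum_i a_i^2=1$, which the softmax ignores. So the language is a model of width $D-1=d$. By (2), its entropy is $\log n+O(1)\le C\log d$.

Now take any model of width $d-1$. Let $\mathcal U$ be spanned by the rows of $\Phi$ and the constant function, so $\dim\mathcal U<D$. Fix $x$ satisfying (3). Put $g=-\log p_{f(x)}$, which is nonnegative and lies in $\mathcal U$, and put $m=T_\delta\omega\ge1/2$.

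The probability vector $\omega\nu_x^\delta/m$ has entries at most $\sigma/(n\delta)=5k/(V\delta)$. Its cross-entropy against $p_{f(x)}$ is at least its entropy. Therefore
$$T_\sigma g\ge T_\sigma(\omega g)\ge(1-k^{-3})\,T_\delta(\omega g)\ge(1-k^{-3})\,m\log\frac{V\delta}{5k}.$$
Applying (3) to the constant function gives $T_\sigma1\le T_\sigma\omega+k^{-3}\le(1+3k^{-3})m$. The loss at $x$ is $T_\sigma g/T_\sigma1$, and the loss at the remaining contexts is nonnegative. Hence
$$L_{d-1}\ge(1-5k^{-3})\log\frac{V\delta}{5k}\ge(1-1/d)\log V-C\log d.\qquad\blacksquare$$

**Proof of Theorem 4.2.** Apply Theorem 3.1 with $2c$ in place of $c$, with $\sigma=\delta/2$ and with the smallest allowed $\mathcal W$. Note that $d=D$ and $k^{-2c}\le d^{-c}$.

*The language.* Add $6n$ label words, so that $V\le d^C$ for a suitable $C$. Let $b\in\mathbb R^V$ be $+1$ on half of the label words, $-1$ on the other half, and $0$ on $\mathcal W$. Let $\bar p_x$ be the softmax of the logits that equal $-\xi^2/2$ on $\mathcal W$ and $0$ on the label words. Explicitly,
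$$\bar p_x=\frac{\nu_x^\delta}{Z}\ \text{ on }\mathcal W,\qquad \bar p_x=\frac{G(0)}{2nZ}\ \text{ on label words},\qquad Z=T_\delta1+3G(0).$$
Since $3G(0)\in(1.19,1.2)$, we have $Z<3$, and the label words have total probability above $1/2$.

A context is $s=(x,y)$, with $x\sim\pi$ and an independent uniform sign $y$, which is also its label. Set
$$p^*_{\cdot|s}=(1+\eta yb)\,\bar p_x,\qquad\eta=1/150.$$
The classifier $300b$ has margin at least $1$ at every context. So the task is $(0,300)$-natural, with $\gamma=1$.

Taking $\bar f(x,y)$ to list the monomials of degree at most two in $x$ gives a width-$D$ model $(\bar f,\bar\Phi)$ that predicts $\bar p_x$ and does not depend on $y$. We can write $\log(1+\eta yb)=c_0b^2+c_1yb$ for constants $c_0,c_1$. Since $\bar f$ has a constant coordinate, appending the coordinate $y$ proves part 1.

*A space of dimension below $D$ fits badly.* If $\mathcal U$ and $x$ satisfy (3), then
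$$T_\delta|g+\xi^2/2|\ge1/3\qquad\text{for all }g\in\mathcal U.\tag{4}$$
To see this, call the left side $X$. By (2) and Cauchy–Schwarz,
$$(T_\delta-T_\sigma)(\omega\xi^2/2)\ge T_\delta(\xi^2/2)-T_\sigma(\xi^2/2)-T_\delta((1-\omega)\xi^2/2)\ge0.37.$$
Also $|\nu^\delta_x-\nu^\sigma_x|\le\nu^\delta_x$, because $\nu^\sigma_x\le2\nu^\delta_x$. Thus
$$0.37-X\le|(T_\delta-T_\sigma)(\omega g)|\le k^{-2c}(X+1),$$
which gives (4) for large $k$.

*Linear functionals barely depend on the label.* Fix any width-$D$ model. For each $x$, define
$$\Lambda_y=\log\frac{p_{f(x,y)}}{\bar p_x},\qquad K_y=-\mathbb E_{\bar p_x}\Lambda_y,\qquad E_y=\mathbb E_{\bar p_x}|\Lambda_y|.$$
Let $K$ and $E$ be the averages over $y$. The number $K_y$ is a KL divergence. From $\log t\le t-1$ and Pinsker's inequality we get $\mathbb E_{\bar p_x}(\Lambda_y)_+\le\sqrt{K_y/2}$. Hence
$$E\le K+\sqrt{2K}.\tag{5}$$

Fix $\lambda\in\mathbb R^D$ and put $u_y=\langle\lambda,f(x,y)\rangle$. We claim that, with probability at least $1-d^{-c}$ over $x$,
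$$|u_+-u_-|\le9\,(|u_+|E_-+|u_-|E_+).\tag{6}$$
We may assume $\lambda\ne0$. Let $\phi_0$ be the mean embedding of the label words, and let
$$\mathcal U=\{w\mapsto\langle\vartheta,\phi_w-\phi_0\rangle:\ \vartheta\perp\lambda\}\subseteq\mathbb R^{\mathcal W}.$$
This space has dimension below $D$. On $\mathcal W$, the function $g_y(w)=\langle f(x,y),\phi_w-\phi_0\rangle$ equals $-\xi^2/2+\Lambda_y(w)$ minus the mean of $\Lambda_y$ over label words. Since $T_\delta1\le3G(0)$,
$$T_\delta|g_y+\xi^2/2|\le ZE_y\le3E_y.$$
If $u_+\ne u_-$, the affine combination $(u_+g_--u_-g_+)/(u_+-u_-)$ lies in $\mathcal U$. Applying (4) to it proves (6).

*Comparing cross-entropies.* At $x$, averaged over $y$, the loss of $(f,\Phi)$ minus that of $(\bar f,\bar\Phi)$ is
$$K-\tfrac\eta2(t_+-t_-),\qquad t_y=\mathbb E_{\bar p_x}[b\Lambda_y]=\frac{G(0)}{2nZ}\langle\Phi b,f(x,y)\rangle.\tag{7}$$
The last equality holds because $b$ sums to zero and $\bar p_x$ is constant on label words. Clearly $|t_y|\le E_y$.

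Suppose (6) holds at $x$ for $\lambda=\Phi b$. It is homogeneous in $(u_+,u_-)$, so $|t_+-t_-|\le\min(18E^2,2E)$. By (5), this is at most $144K$ when $K\le2$, and at most $4K$ otherwise. So (7) is at least $K/2$. At every other $x$, it is at least $K-\eta E\ge K/2-1$. Averaging gives
$$\ell_{\rm xent}(f,\Phi)\ge\ell_{\rm xent}(\bar f,\bar\Phi)+\tfrac12\,\mathbb E K-d^{-c}.$$
This proves part 2. It also shows that every $\epsilon$-optimal model has $\mathbb EK\le2\epsilon'$.

*Classifiers.* Since $\bar p_x$ is independent of $y$, Pinsker's and Jensen's inequalities give
$$\ell_{\mathcal T}(p_f,v)\ge1-\mathbb E\big[y\,v^\top(p_{f(x,y)}-\bar p_x)\big]\ge1-2\|v\|_\infty\sqrt{\epsilon'}.$$

For a classifier $\lambda$ on $f$, consider an $x$ where (6) holds, so that $|u_+-u_-|\le18E\max_y|u_y|$. The hinge loss at $x$, averaged over $y$, is at least $1-36E$:

- If $E\ge1/36$, this is trivial.
- If $\max_y|u_y|\le2$, the loss is at least $1-(u_+-u_-)/2\ge1-18E$.
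- Otherwise $u_+$ and $u_-$ have the same sign and absolute value above $1$, so the loss exceeds $1$.

For $\epsilon'\le1$, (5) gives $\mathbb E E\le4\sqrt{\epsilon'}$. Hence $\ell_{\mathcal T}(f,\lambda)\ge1-144\sqrt{\epsilon'}-d^{-c}\ge1-145\sqrt{\epsilon'}$. For $\epsilon'>1$ the bound is trivial. $\blacksquare$

### B.2 Proof of Theorem 3.1

In this section $x\sim\mathcal N(0,I_k)$, $\|\cdot\|$ is the corresponding $L^2$ norm, and $\rho=k^{-1/3}$. We use three lemmas, proved in Section B.4.

**Lemma B.1 (Directions).** *For large $k$ and $\log n\le4k^{1/4}$, there is a set $\mathcal A$ of $n$ unit vectors with two properties. Distinct $a,a'\in\mathcal A$ satisfy $|\langle a,a'\rangle|\le\rho$. For every homogeneous polynomial $h$ of degree $1\le j\le k$ whose coefficient vector has norm $1$, and every $t>0$, the fraction of $a\in\mathcal A$ with $|h(a)|\le t$ is $O(jk\,t^{1/j}+k^{j+1}/\sqrt n)$.*

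**Lemma B.2 (Smoothing).** *Let $u$ map $\mathcal W$ into the unit ball of a Euclidean space. Let $H=T_\delta u$, let $H_j$ be its Hermite component of degree $j$, and let $S=\sum_{j\le k}H_j$. Then*
$$\|H_j\|^2=O(\delta^4+\rho^j),\qquad\|H-S\|+\|\nabla H-\nabla S\|=O(\delta),\qquad\|(T_\delta-T_\sigma)u\|=O(k^2\delta^2).$$

**Lemma B.3 (Logarithmic derivatives).** *Let $p$ be a real polynomial of degree at most $N$, and let $u$ be a unit vector. Conditionally on the component of $x$ orthogonal to $u$, the expectation of $|\partial_up(x)/p(x)|^{1/2}$ is at most $3N$. Here $0/0=0$.*

The main step concerns a sequence of instances with $k\to\infty$ and $M\to\infty$. We call a quantity:

- *moderate* if its size is at most $k^C$ for some constant $C$ and all large $k$;
- *noticeable* if its size is at least $k^{-C}$ for some constant $C$ and all large $k$;
- *negligible* if, for every constant $C$, its size is at most $k^{-C}$ for all large $k$.

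We write $X\approx Y$ if $X-Y$ is negligible. Bounds on families of quantities are uniform over the family. Thus $\delta$ is negligible, and a quantity that is not negligible is noticeable along a subsequence.

**Lemma B.4.** *Along such a sequence, let $\psi:\mathcal W\to\mathbb R^r$ satisfy $1\le r<D$, $|\psi|\le1$ and $\mathbb E\,T_\delta(\psi\psi^\top)=\theta I$, with $\theta$ noticeable. Then the set*
$$A=\{x:\ T_\delta|\langle v,\psi\rangle|(x)\le\delta^{3/2}\text{ for some unit vector }v\}$$
*has negligible probability.*

**Proof.** Suppose not, and pass to a subsequence on which $\Pr(A)$ is noticeable. Let $\Sigma=T_\delta(\psi\psi^\top)$, and let $S$ be its Hermite truncation to degree $k$.

*Step 1: a polynomial approximate null vector.* For $x\in A$ and the corresponding $v$, we have $|\Sigma v|\le\delta^{3/2}$. Since $\partial_i\nu_x^\delta=\nu_x^\delta\,\xi a_i/\delta$, splitting the sum at $|\xi|=k$ gives
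$$|(\partial_i\Sigma)v|\le\delta^{-1}(k\delta^{3/2}+e^{-k})\approx0.$$
By Lemma B.2 and Markov's inequality, we may remove a negligible part of $A$ so that $S\approx\Sigma$ and $\nabla S\approx\nabla\Sigma$ on $A$. The positive semidefinite polynomial matrix
$$Q=S^2+\sum_i(\partial_iS)^2$$
then has an eigenvalue at most $\zeta$ at each point of $A$, for some negligible $\zeta>0$.

At such a point, some column of $(Q+\zeta I)^{-1}$ has norm at least $1/(2\zeta\sqrt r)$, and $Q$ maps that column to a vector of norm at most $1$. Shrink $A$ by a factor of at most $r$ so that the same column index works throughout. Let $P$ be that column of the adjugate of $Q+\zeta I$. It is a nowhere vanishing polynomial map of degree at most $2kr$, and on $A$,
$$|SP|^2+\sum_i|(\partial_iS)P|^2=P^\top QP\le2\zeta\sqrt r\,|P|^2.\tag{8}$$

*Step 2: choosing a point.* Let $\mathcal L=x\cdot\nabla-\Delta$, which multiplies Hermite components of degree $j$ by $j$. For a constant integer $m\ge1$, put $\mathcal D=\prod_{l=1}^m(1-\mathcal L/l)$. This operator fixes constants, kills degrees $1,\dots,m$, and multiplies degree $j>m$ by $\pm\binom{j-1}m$. Since $\binom{j-1}m\le\min(k^m,2^j)$ for $j\le k$, Lemma B.2 gives
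$$\|\mathcal DS-\theta I\|^2=O\Big(\sum_{j=m+1}^k\big(k^{2m}\delta^4+(4\rho)^j\big)\Big)=O_m(k^{-m/3}).$$
Fix $m$ so large that this is $o(\theta^2\Pr(A))$. Then $\mathcal DS\succeq\theta I/2$ on at least half of $A$.

For multi-indices $\alpha,\beta$, define the polynomials
$$U_{\beta,\alpha}=(\partial^\beta S)(\partial^\alpha P),\qquad g_w=\langle P,\psi(w)\rangle.$$
For $w=(a,z)$, let $\Gamma_w(x)$ be the maximum of $|\partial_u\partial^\alpha g_w/\partial^\alpha g_w|$ over $|\alpha|\le2m$ and over $u$ in a fixed orthonormal basis of $a^\perp$. The weight $\nu_x^\delta(w)$ does not change when $x$ moves along such a $u$. Lemma B.3 therefore shows that $\mathbb E\sum_w\nu_x^\delta(w)\sqrt{\Gamma_w(x)}$ is moderate.

By Lemma B.3, Markov's inequality and a union bound, there are a moderate $\Gamma$ and a point $x\in A$ such that:

- (a) $|x|\le k$ and $\mathcal DS(x)\succeq\theta I/2$;
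- (b) $|\partial_ip(x)|\le\Gamma|p(x)|$ for every $i$ and every entry $p$ of $\partial^\alpha P$, $\partial^\beta S$ or $U_{\beta,\alpha}$ with $|\alpha|,|\beta|\le2m$;
- (c) $\sum_w\nu_x^\delta(w)\sqrt{\Gamma_w(x)}\le\Gamma$.

From now on everything is evaluated at this point, and "mass" refers to $\nu=\nu_x^\delta$. Multiply $P$ by a constant so that $|P(x)|=1$. Since $|S(x)|\le3$, property (b) makes all derivatives of $P$ and $S$ up to order $2m$ moderate.

*Step 3: the order of vanishing.* Call $|\alpha|+|\beta|$ the order of $U_{\beta,\alpha}$. For orders below $2m$, property (b) and the product rule give
$$U_{\beta,\alpha}\approx0\quad\Longrightarrow\quad U_{\beta+e_i,\alpha}\approx-U_{\beta,\alpha+e_i}.\tag{9}$$
By (8) and (9), all terms of order $0$ or $1$ are negligible. On the other hand, $|(\mathcal DS)P|\ge\theta/2$ by (a), and $\mathcal D$ is a differential operator of order $2m$ whose coefficients at $x$ are moderate. So the terms of order at most $2m$ are not all negligible.

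Let $j$ be the least order whose largest term is not negligible, and pass to a subsequence on which that term is noticeable. Then $2\le j\le2m$. Repeated use of (9) gives
$$U_{\beta,\alpha}\approx(-1)^{|\beta|}\,S\,\partial^{\alpha+\beta}P\qquad\text{whenever }|\alpha|+|\beta|=j.\tag{10}$$

*Step 4: every derivative of order $j$ is detected.* We claim that
$$S\,h(\partial)P\text{ is noticeable}\tag{11}$$
for every homogeneous $h$ of degree $j$ whose coefficient vector is noticeable and moderate.

For a moderate vector $v$, we have $Sv\approx\Sigma v$ and $|\Sigma v|^2\le2v^\top\Sigma v\le2|v||\Sigma v|$. Hence $Sv$ is negligible, or noticeable, exactly when $\sum_w\nu(w)\langle v,\psi(w)\rangle^2$ is. By the choice of $j$ and (10),
$$\sum_w\nu(w)|\nabla^{j-1}g_w|^2\text{ is negligible},\qquad\sum_w\nu(w)|\nabla^jg_w|^2\text{ is noticeable}.$$
The tensors $\nabla^jg_w$ are moderate, so they are noticeable on a set $\mathcal W_1$ of noticeable mass. By Markov's inequality and (c), we may shrink $\mathcal W_1$, keeping its mass noticeable, so that $\nabla^{j-1}g_w\approx0$ and $\Gamma_w$ is moderate on it.

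For $w=(a,z)\in\mathcal W_1$, the definition of $\Gamma_w$ now gives $\partial_u\nabla^{j-1}g_w\approx0$ for every basis vector $u$ of $a^\perp$. Since $\nabla^jg_w$ is a symmetric tensor,
$$\nabla^jg_w\approx\kappa_w\,a^{\otimes j}\quad\text{with }\kappa_w\text{ noticeable},\qquad\text{so}\qquad h(\partial)g_w\approx\kappa_w\,h(a).$$
Each direction has mass at most $2/n$, and $k^{j+1}/\sqrt n$ is negligible. By Lemma B.1, $h(a)$ is therefore noticeable on at least half of the mass of $\mathcal W_1$. Thus $\sum_w\nu(w)(h(\partial)g_w)^2$ is noticeable, which proves (11).

*Step 5: counting dimensions.* There are $D$ vectors $\partial^\alpha P$ with $|\alpha|\le2$, and they lie in $\mathbb R^r$ with $r<D$. So
$$(h_0+h_1+h_2)(\partial)P=0,$$
where $h_i$ is homogeneous of degree $i$ and the combined coefficient vector has norm $1$. Pass to a subsequence on which, for some $l$, the polynomial $h_l$ is noticeable and every $h_i$ with $i>l$ is negligible.

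Multiply the relation by $\partial_1^{j-l}S$, which is defined because $l\le2\le j$. The terms with $i>l$ have negligible coefficients. The terms with $i<l$ have order below $j$, so they are negligible too. By (10),
$$0\approx(\partial_1^{j-l}S)\,h_l(\partial)P\approx\pm\,S\,\partial_1^{j-l}h_l(\partial)P.$$
This contradicts (11) for the polynomial $h(a)=a_1^{j-l}h_l(a)$. $\blacksquare$

**Proof of Theorem 3.1.** We first prove the statement with the Gaussian distribution in place of $\pi$. If it fails for some $c$, then every $M$ has counterexamples with arbitrarily large $k$. So there is a sequence of counterexamples $(k,M,\sigma,\mathcal W,\mathcal U)$ with $M\to\infty$ and $M\log k\le k^{1/4}$.

We use Theorem 2 of Cohen et al. (2015). For a matrix with $r$ columns and positive numbers $u_w$ indexed by its rows, one can multiply the rows by weights $\omega_w\in[0,1]$ so that row $w$ has leverage score at most $u_w$, and $\sum_{w:\,\omega_w\ne1}u_w\le r$. Here the leverage score of row $w$ is the maximum of $g(w)^2/|g|^2$ over nonzero $g$ in the column span.

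Let $\mu(w)=\mathbb E\,\nu_x^\delta(w)$ and $\theta=k^{-2c-1}/D$. Apply this result to a basis of $\sqrt\mu\,\mathcal U$, with $u_w=\mu(w)/\theta$. We obtain $\omega$ such that
$$\mu\{\omega\ne1\}\le k^{-2c-1},\qquad\theta\max_w(\omega g)(w)^2\le\sum_w\mu(w)(\omega g)(w)^2\quad\text{for all }g\in\mathcal U.$$
By Markov's inequality, $T_\delta(1-\omega)\le k^{-c}/4$ except with probability $4k^{-c-1}$. By Lemma B.2, $T_\sigma(1-\omega)\approx T_\delta(1-\omega)$ outside a negligible event. This gives the first inequality in (3).

The second inequality is trivial if $\omega\,\mathcal U=\{0\}$. Otherwise, let the coordinates of $\psi$ form a basis of $\omega\,\mathcal U$ that is orthogonal in $L^2(\mu)$, with squared norms $\theta$. Then $|\psi|\le1$ and $\mathbb E\,T_\delta(\psi\psi^\top)=\theta I$. By Lemmas B.2 and B.4, outside a negligible event,
$$|(T_\delta-T_\sigma)\psi|\le\delta^{7/4},\qquad T_\delta|\langle v,\psi\rangle|\ge\delta^{3/2}|v|\quad\text{for all }v.$$
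Every $\omega g$ has the form $\langle v,\psi\rangle$, so the second inequality holds with the factor $\delta^{1/4}\le k^{-c}$. The total failure probability is below $k^{-c}$ for large $k$, contradicting the choice of the sequence.

To obtain finite support, apply the Gaussian statement with $c+1$ and condition on $|x|\le k$. Partition this ball into finitely many cells on each of which every weight $\nu_x^t(w)$ varies by a factor of at most $1+\zeta$. Move the mass of each cell to one of its points. Since $\nu_x^\sigma\le(\delta/\sigma)\nu_x^\delta$, we can choose $\zeta$, independently of $\mathcal U$, so that (3) with exponent $c+1$ at any point of a cell implies (3) with exponent $c$ at the chosen point. $\blacksquare$

### B.3 Proof of Theorem 5.1

Write $q=p_{f(s)}$ and $p=p^*_{\cdot|s}$. The second derivative of the log partition function in a direction $u\in\mathbb R^V$ is a variance of the entries of $u$, so it is at most $\|u\|_\infty^2$. This is the observation behind the softmax Pinsker inequality of Saunshi et al. Adding $u$ to the logits at $s$ therefore changes the loss by at most
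$$\langle q-p,u\rangle+\tfrac12\|u\|_\infty^2.\tag{12}$$

We first find a vector $h$ in the row span of $\Phi$ and scalars $\alpha(s)$ such that $\|h\|_\infty\le1$, $\mathbb E\alpha^2\le R^2/d$, and the logits $\Phi^\top f(s)-\alpha(s)h$ have rank at most $d-1$. If the logits already have rank below $d$, take both to be zero.

Otherwise, John's theorem provides a linear change of coordinates after which $|f(s)|\le1$ for all $s$, and some distribution on unit vectors $e\in\{\pm f(s)\}$ has $\mathbb E\,ee^\top=I/d$. Transform $\Phi$ so that the logits are unchanged. One of these vectors $e$ satisfies $\mathbb E_s\langle e,f(s)\rangle^2\le1/d$. Take $h=\Phi^\top e/R$ and $\alpha(s)=R\langle e,f(s)\rangle$.

Let $t(s)=\langle q-p,h\rangle$. Subtracting $t(s)h$ from the logits preserves the width, so (12) and $\epsilon$-optimality give $\mathbb Et^2\le2\epsilon$.

Let $v$ witness that the task is natural. We may assume $B>0$. Put $\beta(s)=\langle p-q,v\rangle/B$. Adding $-\alpha h+\beta v/(2B)$ to the logits gives another model of width $d$. By (12),
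$$-\epsilon\le\mathbb E\big[-\alpha t-\tfrac12\beta^2+\alpha^2+\tfrac14\beta^2\big]\le\epsilon+\frac{3R^2}{2d}-\tfrac14\,\mathbb E\beta^2.$$
So $\mathbb E\beta^2\le8\epsilon+6R^2/d$. Since the hinge loss is $1$-Lipschitz,
$$\ell_{\mathcal T}(p_f,v)\le\tau+B\,\mathbb E_{p_{\mathcal T}}|\beta|\le\tau+B\sqrt{\mathbb E_{p_L}\beta^2/\gamma}.\qquad\blacksquare$$

### B.4 Proofs of the supporting lemmas

**Proof of Lemma B.1.** Draw $n$ independent uniform unit vectors. A given pair violates the first property with probability at most $2e^{-k^{1/3}/2}$. So the first property holds with probability $1-o(1)$.

The Carbery–Wright inequality states that $\Pr(|h(x)|\le t\|h\|)=O(jt^{1/j})$ for a nonzero polynomial $h$ of degree $j$ and Gaussian $x$. If $h=\sum_\alpha c_\alpha x^\alpha$ is as in the lemma, its top Hermite component has squared norm $\sum_\alpha\alpha!\,c_\alpha^2\ge1$. Write $x=|x|a$, where $a$ is uniform and independent of $|x|$. Since $\Pr(|x|\le k)\ge1/2$,
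$$\Pr(|h(a)|\le t)\le2\Pr(|h(x)|\le k^jt)=O(jk\,t^{1/j}).$$

The sets $\{h^2\le t^2\}$ are halfspaces in the monomials of degree $2j$, so they have VC dimension at most $k^{2j}+1$. By the VC inequality, the expected largest difference between their empirical and true probabilities is $O(k^j/\sqrt n)$. Markov's inequality and a union bound over $j\le k$ give the second property with probability at least $1/2$. $\blacksquare$

**Proof of Lemma B.2.** Let $\chi_j$ be the orthonormal Hermite polynomials in one variable. For unit vectors $a,a'$,
$$\mathbb E\,\chi_j(\langle a,x\rangle)\,\chi_l(\langle a',x\rangle)=\mathbf 1_{j=l}\,\langle a,a'\rangle^j.$$
Consider any function $F(x)=\frac1n\sum_au_a(\langle a,x\rangle)$ whose profiles $u_a$ are bounded by an absolute constant. Separating the pairs $a=a'$ from the others and using Cauchy–Schwarz gives
$$\Big\|\sum_{j\ge J}F_j\Big\|^2=O(1/n+\rho^J).\tag{13}$$
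The functions $T_\sigma u$, $H$ and $\delta\nabla H$ all have this form. Also $\rho^k\le\delta^4=1/n$, and $\nabla H-\nabla S$ is the part of $\nabla H$ of degree at least $k$. So (13) proves the first two bounds.

For the third bound, let $u_a$ be the profile of $T_\sigma u$ in direction $a$. The profile of $T_\delta u$ is the convolution of $u_a$ with $\mathcal N(0,\delta^2-\sigma^2)$. Move the convolution onto $\chi_jG$ and apply Taylor's formula. The $j$-th Hermite coefficients of the two profiles then differ by at most
$$\tfrac12\delta^2\,\sup|u_a|\int|(\chi_jG)''|\le(j+2)\,\delta^2,$$
because $(\chi_jG)''=\sqrt{(j+1)(j+2)}\,\chi_{j+2}G$ and $|u_a|\le2$. Degrees $j<k$ thus contribute $O(k^2\delta^2)$. By (13), the remaining degrees contribute $O(\delta^2)$. $\blacksquare$

**Proof of Lemma B.3.** Restrict $p$ to a line parallel to $u$, parametrized by $t\sim\mathcal N(0,1)$. If the restriction is zero, there is nothing to prove. Otherwise $p'/p=\sum_i1/(t-t_i)$, where $t_i$ are its at most $N$ complex roots. Hence $|p'/p|^{1/2}\le\sum_i|t-\operatorname{Re}t_i|^{-1/2}$. Each term has expectation at most $1+G(0)\int_{-1}^1|t|^{-1/2}\,dt<3$. $\blacksquare$
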